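# Exact distribution of plane-wave transmission through a time-reversal symmetric disordered waveguide with any number of modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability distributions of the transmittances $T_{mn}$ and $T_n=\sum_m T_{mn}$ of a disordered waveguide are computed exactly in the presence of time-reversal symmetry. The model is the Dorokhov-Mello-Pereyra-Kumar (DMPK) ensemble, which describes a weakly disordered, quasi-one-dimensional waveguide without absorption. The result holds for every length and every number of modes $N$. The earlier non-perturbative formulas required broken time-reversal symmetry and $N\to\infty$. We also obtain the density of transmission eigenvalues and, in the thick-waveguide limit, the tails of both distributions with their amplitudes. The distributions for broken time-reversal symmetry (any $N$) and for symplectic symmetry (any even $N$) are derived as well.

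---

The transmittance of a disordered waveguide with one propagating mode has a distribution that was found by Gertsenshtein and Vasil'ev [1]. With $N$ modes there is a transmission matrix $t$, and one distinguishes

$$T_{mn}=|t_{mn}|^2,\qquad T_n=\sum_m T_{mn},\qquad T=\sum_n T_n. \tag{1}$$

These are the speckle intensity, the total transmission of an incident plane wave, and the conductance. Their statistics depend on the length $L$, on the mean free path $l$, and on whether time-reversal symmetry is present ($\beta=1$) or broken ($\beta=2$).

In the diffusive regime $l\ll L\ll Nl$, the distributions of $T_{mn}$ and $T_n$ were obtained perturbatively by Nieuwenhuizen and Van Rossum [2] and by Kogan and Kaveh [3]. Van Langen, Brouwer, and Beenakker [4], building on work of Rejaei [5], followed them into the localized regime $L\gg Nl$. Their calculation is restricted to $\beta=2$ and $N\to\infty$. The case $\beta=2$ is special because the transmission eigenvalues then have a determinantal distribution [6,7], recently analyzed in detail by Wang and Wolfs [8]. Microwave experiments on the crossover to localization [9], however, have $\beta=1$.

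Less is known in that case. Caselle [10] expressed the eigenvalue distribution as an $N$-fold integral over spherical functions, and evaluated it in the diffusive and localized limits. Zirnbauer, Mirlin, and Müller-Groeling [11] found the spectrum and spectral weight of the supersymmetric $\sigma$ model, and from these the mean and variance of $T$ in a thick wire. Brouwer and Frahm [12] showed that a generating function of the transmission eigenvalues obeys a differential equation in three variables. They used it to prove that the two approaches are equivalent, without having to solve it. To our knowledge, $P(T_{mn})$ and $P(T_n)$ have remained unknown in the crossover regime for $\beta=1$, even for $N\to\infty$.

Here we solve the Brouwer-Frahm equation, and obtain both distributions for $\beta=1$ and arbitrary $N$ and $L$. They are given by integrals over at most two variables, however large $N$ is. No field theory is used. All statements are exact within the DMPK ensemble, whose physical assumptions we take as given. We obtain two moments of $T$, but not its distribution. At the end of the paper we compare with $\beta=2$ and with the symplectic class $\beta=4$.

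In the DMPK ensemble [13] one has $t=\mathcal U\sqrt\tau\,\mathcal V$ with three independent factors. The matrices $\mathcal U,\mathcal V$ are uniformly distributed in ${\rm U}(N)$, and $\tau={\rm diag}(\tau_1,\dots,\tau_N)$. The variables $z_k=2/\tau_k-1$ are radial coordinates of a Brownian motion on a symmetric space [14], which starts from $z_k=1$ at $L=0$. If $\Phi$ is a smooth symmetric function of the $z_k$, with $\Phi$ and $\mathcal L\Phi$ bounded, then

$$\partial_L\langle\Phi\rangle=\frac{2\langle\mathcal L\Phi\rangle}{(\beta N+2-\beta)l},\qquad \mathcal L=\sum_k J^{-1}\partial_{z_k}(z_k^2-1)J\,\partial_{z_k},\qquad J=\prod_{j<k}|z_j-z_k|^\beta. \tag{2}$$

The average over $\mathcal U$ and $\mathcal V$ is elementary (compare Ref. [3]). A column of $\mathcal V$ is distributed as $g/|g|$, with $g$ a standard complex Gaussian vector, and $|g|$ is independent of $g/|g|$. The variable $|g|^2T_n=\sum_k\tau_k|g_k|^2$ has the Laplace transform

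$$F(s)=\Big\langle\prod_k(1+s\tau_k)^{-1}\Big\rangle,\qquad\text{so that}\qquad (N)_q\langle T_n^q\rangle=(-1)^qF^{(q)}(0), \tag{3}$$

where $(N)_q=\Gamma(N+q)/\Gamma(N)$. The ratio $y=T_{mn}/T_n$ is independent of $T_n$ and has density $(N-1)(1-y)^{N-2}$. Hence

$$\Pr(T_{mn}>x)=(N-1)\int_x^1dy\,(1-y)^{N-2}\Pr(T_n>x/y) \tag{4}$$

for $N\ge2$, while $T_{mn}=T_n$ for $N=1$. Everything therefore follows from $F$.

To state the result for $\beta=1$, we introduce $\sigma=L/[(N+1)l]$ and spectral parameters $k_1,k_2,p$. We abbreviate

$$a=-k_1^2-\tfrac14,\qquad b=-k_2^2-\tfrac14,\qquad c=p(p+1),\qquad \epsilon=c-a-b,$$

$$\Lambda=a^2+b^2+c^2-2ab-2bc-2ca. \tag{5}$$

The partial derivatives of $\Lambda$ are written $\Lambda_a,\Lambda_b,\Lambda_c$, so that $\Lambda_c=2\epsilon$. We also need

$$\alpha_p=[p^2+(k_1+k_2)^2]\,[p^2+(k_1-k_2)^2],\qquad \omega_N=\frac{2^{2N-1}\prod_{\pm,\pm}\Gamma\big(\frac{N+1\pm{\rm i}k_1\pm{\rm i}k_2}{2}\big)}{\pi\,\Gamma(N-p)\,\Gamma(N+p+1)}. \tag{6}$$

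With $d\mu(k)=k\tanh(\pi k)\,dk$ on $k>0$, define a positive measure $\mathcal M$ by

$$\begin{aligned}\int d\mathcal M\,\phi={}&\frac\pi2\int_0^\infty dk\,\frac{\tanh^2\pi k}{1+4k^2}\,\big[\omega_Ne^{-\epsilon\sigma}\phi\big]_{p=0,\;k_1=k_2=k}\\&+\sum_{p=1}^{N-1}\iint d\mu(k_1)\,d\mu(k_2)\,\frac{2(2p+1)c}{\alpha_p\alpha_{p+1}}\,\omega_Ne^{-\epsilon\sigma}\phi.\end{aligned} \tag{7}$$

Our main result is that, for $\beta=1$ and all $N\ge1$, $L\ge0$, $s\ge0$,

$$\boxed{\,F(s)=1-2s\int d\mathcal M\,\big[\Lambda_c-\Lambda s+\Lambda_a\,s(1+s)\,\partial_s\big]P_{{\rm i}k_1-1/2}(1+2s)\,} \tag{8}$$

with $P_\nu$ the Legendre function. Without the factor $\omega_N$, Eq. (7) is the spectral weight of Ref. [11]. We prove Eq. (8) in five steps, and then invert it to obtain the distributions (33)–(35).

The first step is the Brouwer-Frahm equation [12], which we rederive. Put $\theta=\beta/2$ and

$$\Phi=\prod_{k,i}(z_k+x_i)^{e_i},\qquad e_i\in\{1,-\theta\},\qquad \sum_ie_i=0.$$

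Let $\varphi(z)=\sum_ie_i/(z+x_i)$ and $g_{ir}=\sum_k(z_k+x_i)^{-r}$. The function $(z^2-1)\varphi$ differs by a constant from $\sum_ie_i(x_i^2-1)/(z+x_i)$, and therefore

$$\Phi^{-1}\mathcal L\Phi=\sum_k(z_k^2-1)\varphi(z_k)^2-\sum_ie_i(x_i^2-1)\big[(1-\theta)g_{i2}+\theta g_{i1}^2\big].$$

Expand $(z^2-1)\varphi^2$ in partial fractions and use $(e_i-1)(e_i+\theta)=0$. This gives

$$\mathcal L\Phi=-\sum_i\Big[\frac\theta{e_i}(x_i^2-1)\partial_{x_i}^2+2e_ix_i\partial_{x_i}+2(x_i^2-1)\sum_{j\ne i}\frac{e_j}{x_i-x_j}\,\partial_{x_i}\Big]\Phi. \tag{9}$$

For $\beta=1$ we take the exponent $-\frac12$ at the two points $\cosh(\vartheta_1\pm\vartheta_2)$ and the exponent $1$ at a point $w$. In terms of $u=\cosh\vartheta_1$ and $v=\cosh\vartheta_2$, the average of $\Phi$ is

$$G(u,v,w)=\Big\langle\prod_k\frac{z_k+w}{(z_k^2+2uvz_k+u^2+v^2-1)^{1/2}}\Big\rangle,\qquad F(s)=G(1+2s,1,1). \tag{10}$$

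It is a polynomial in $w$ whose coefficients are smooth and bounded on $u,v\ge1$. We use the notation

$$\begin{gathered}U=u^2-1,\quad V=v^2-1,\quad W=w^2-1,\quad R=u^2+v^2+w^2-2uvw-1,\\ r_1=u-vw,\quad r_2=v-uw,\quad r_3=w-uv,\\ X=U\partial_u,\quad Y=V\partial_v,\quad Z=\partial_wW,\qquad A=\partial_uX,\quad B=\partial_vY,\quad C=\partial_wZ,\end{gathered}$$

where the last line consists of operator products, so that $Zh=(Wh)'$. Equation (9) becomes $2\mathcal L\Phi=\Delta\Phi$, with

$$\Delta=\Delta_0+2-\frac4R\mathcal D,\qquad \Delta_0=A+B-C,\qquad \mathcal D=r_1X+r_2Y-r_3W\partial_w. \tag{11}$$

The problem to be solved is thus

$$\partial_\sigma G=\Delta G,\qquad G|_{\sigma=0}=I_N\equiv\Big(\frac{1+w}{u+v}\Big)^N. \tag{12}$$

It has only one solution that is polynomial in $w$ with smooth coefficients bounded by a power of $uv$, locally uniformly in $\sigma$. Indeed, let $w^d\phi$ be the leading term of the difference of two solutions. Then $\partial_\sigma\phi=[A+B-d(d-1)]\phi$, with $\phi=0$ initially. This is a heat equation on a product of two hyperbolic planes. The maximum principle, with barrier $e^{K\sigma}(uv)^q$ for large $q$ and $K$, gives $\phi=0$.

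The second step separates the variables. The operator $\Delta$ is of deformed Calogero-Sutherland type [15]. The idea of relating such an operator to a simpler one by a differential intertwiner is due to Chalykh and Veselov [16]; see Ref. [17] for related constructions. The intertwiner needed here turns out to be

$$S=R\Lambda-r_1X\Lambda_a-r_2Y\Lambda_b+r_3Z\Lambda_c+4XYZ, \tag{13}$$

where $\Lambda$ and its derivatives are evaluated at the commuting operators $(A,B,C)$. Write $\mathcal K(O)=[\Delta_0,O]+2O$. We claim that

$$\mathcal K(S)=4\Xi,\qquad \mathcal DS=R\,\Xi,\qquad\text{and hence}\qquad \Delta S=S\Delta_0, \tag{14}$$

with

$$\begin{aligned}\Xi={}&2(u^2+v^2-uvw)\Lambda-u^2A\Lambda_a-v^2B\Lambda_b-w^2C\Lambda_c\\&+r_1X(\Lambda-\Lambda_a)+r_2Y(\Lambda-\Lambda_b)-r_3Z\Lambda-(w+uv)Z\Lambda_c\\&+4uYZA+4vXZB-4wXYC.\end{aligned}$$

To check the first identity, start from

$$[A,u]=2u+2X,\quad [A,X]=2uA,\quad [C,w]=2Z,\quad [C,Z]=2Z+2wC,$$

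$$X^2=UA,\qquad Y^2=VB,\qquad W\partial_wZ=WC,\qquad W\partial_w=Z-2w. \tag{15}$$

These relations give

$$\begin{aligned}\mathcal K(R)&=8u^2+8v^2-4-12uvw+4(r_1X+r_2Y-r_3Z),\\ \mathcal K(r_1X)&=(4u^2-2-2uvw)A+4r_1X-2wXY+2vXZ,\\ \mathcal K(r_3Z)&=-(4w^2-2-2uvw)C-4(w+uv)Z-2vXZ-2uYZ,\\ \mathcal K(XYZ)&=2uYZA+2vXZB-2wXYC,\end{aligned}$$

and $\mathcal K(r_2Y)$ follows by exchanging $u$ and $v$. The terms add up to $4\Xi$, because $a\Lambda_a+b\Lambda_b+c\Lambda_c=2\Lambda$ and $\Lambda_a+\Lambda_b=-4c$ (and cyclically).

For the second identity we use $r_1^2=R+VW$ and $r_1r_2=Wr_3-wR$, together with their permutations. They imply that the vector field $\mathcal D$ acts on the coefficients of $S$ as

$$\mathcal D(R)=2(U+V-W)R+2UVW,\qquad \mathcal D(r_{1,2})=r_{1,2}(R-2wr_3),\qquad \mathcal D(r_3)=-(w+uv)R. \tag{16}$$

Reduce $\mathcal DS$ by Eq. (15), keeping $A,B,C$ on the right. There is no term in $XYZ$. The other coefficients are

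$$\begin{aligned}1:&\quad[\mathcal D(R)+2wr_3R]\Lambda-r_1^2UA\Lambda_a-r_2^2VB\Lambda_b-r_3^2WC\Lambda_c,\\ X:&\quad Rr_1\Lambda-[\mathcal D(r_1)+2wr_3r_1]\Lambda_a,\\ Z:&\quad-Rr_3\Lambda+\mathcal D(r_3)\Lambda_c,\\ XY:&\quad4(r_1r_2-Wr_3)C,\\ XZ:&\quad4(Vr_2-r_1r_3)B,\end{aligned}$$

and their images under $u\leftrightarrow v$. Each is $R$ times the corresponding coefficient of $\Xi$. This proves Eq. (14).

Now let $f_k=P_{{\rm i}k-1/2}$, and let $h_p=P_p'/c$ for $p\neq0$ and $h_0=1/(1+w)$. Then $Zh_p=P_p$ and $Ch_p=ch_p$. By Eq. (14),

$$\Psi=S\big[f_{k_1}(u)f_{k_2}(v)h_p(w)\big]\qquad\text{satisfies}\qquad\Delta\Psi=-\epsilon\Psi. \tag{17}$$

On the support of $\mathcal M$, $\Psi$ is a polynomial in $w$ of degree $p+1$. This includes $p=0$, $k_1=k_2=k$, where $\Lambda=\Lambda_a=\Lambda_b=0$ and

$$\Psi=\big[(1+4k^2)r_3+4XY\big]f_k(u)f_k(v). \tag{18}$$

Moreover, $\Psi(1,1,1)=0$, and by Eq. (14) the polynomial $\mathcal D\Psi$ is divisible by $R$.

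The third step constructs an intertwiner in the opposite direction. The operator $\Delta_0$ is formally symmetric for the weight $W$, and $\Delta$ for the weight $WR^{-2}$. The formal adjoint of $S$ with respect to these weights is

$$S^*=\big[\Lambda R+\Lambda_a\partial_uUr_1+\Lambda_b\partial_vVr_2-\Lambda_cZr_3-4\,\partial_uU\,\partial_vV\,Z\big]R^{-2},$$

and it satisfies $S^*\Delta=\Delta_0S^*$. From Eqs. (5) and (6) we have $\alpha_p=\Lambda-p\Lambda_c$ and $\alpha_{p+1}=\Lambda+(p+1)\Lambda_c$. For a function $\phi(u,v)$ and large $w$ it follows that

$$S[w^{p-1}\phi]=w^{p+1}\alpha_{p+1}\phi+\cdots,\qquad S^*[w^{p+1}\phi]=w^{p-1}\alpha_p\phi+\cdots, \tag{19}$$

where the $\alpha$'s are read as polynomials in $A,B$. We need two further identities:

$$S^*S=\Lambda^2+\Lambda\Lambda_c-C\Lambda_c^2, \tag{20}$$

$$S^*I_N=4N^2(N^2-1)(1+w)^{N-2}(u+v)^{-N-2}\qquad\text{for all real }N. \tag{21}$$

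The right side of Eq. (20) has eigenvalue $\alpha_p\alpha_{p+1}$.

The difference of the two sides of Eq. (20) commutes with $\Delta_0$. Suppose it is nonzero. By Eq. (19), its leading action at large $w$ is $w^{p-1}\phi\mapsto w^{p-1-j}O(p)\phi$ with $j\ge1$. Here $O(p)$ is a nonzero polynomial in $p$ whose coefficients are differential operators in $u,v$. Commutation with $\Delta_0$ requires $[A+B,O(p)]=-j(2p+1-j)O(p)$. This is impossible, since the right side has higher degree in $p$.

To prove Eq. (21), let $N$ first be a large integer. Since $\Delta^j\Phi=(2\mathcal L)^j\Phi$, every $\Delta^jI_N$ is a polynomial in $w$. Consequently $\Delta_0^jS^*I_N=S^*\Delta^jI_N$ has a pole of order at most six on the irreducible surface $R=0$, for every $j$. But $\Delta_0$ raises the order of any pole on this surface by exactly two, because $\mathcal D(R)=2UVW\not\equiv0$ there. So $S^*I_N$ has no such pole, and is a polynomial in $w$.

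By Eq. (19) its degree is at most $N-2$. It also vanishes to order $N-2$ at $w=-1$, since $C$ lowers the order of vanishing by at most one and $Z$ does not lower it. Therefore

$$S^*I_N=(1+w)^{N-2}\,\alpha_{N-1}(A,B)\,(u+v)^{-N}.$$

To evaluate this we use the Mehler-Fock transform [18],

$$\hat\phi(k)=\int_1^\infty\phi f_k\,du,\qquad \phi=\int d\mu(k)\,\hat\phi(k)f_k.$$

It takes $e^{-ru}$ into $(2/\pi r)^{1/2}K_{{\rm i}k}(r)$. Integration over $r$ against a power of $r$ gives

$$(u+v)^{-N}=\iint d\mu\,d\mu\;\frac{2^{N-3}\prod_{\pm,\pm}\Gamma\big(\frac{N-1\pm{\rm i}k_1\pm{\rm i}k_2}2\big)}{\pi\,\Gamma(N)\Gamma(N-1)}\,f_{k_1}(u)f_{k_2}(v), \tag{22}$$

$$(1+u)^{-N-1}=\int d\mu\,\frac{|\Gamma(N+\frac12+{\rm i}k)|^2}{2^N\,\Gamma(N+1)^2}\,f_k(u). \tag{23}$$

Multiplication by $\alpha_{N-1}/16$ raises the argument of each of the four Gamma functions in the numerator of Eq. (22) by one. This proves Eq. (21) for large integers. It then holds for all $N$, because both sides divided by $I_N$ are polynomials in $N$.

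The fourth step is the expansion of the initial condition. We show that, for every integer $N\ge1$,

$$I_N=1+\int d\mathcal M\,\Psi\qquad\text{at }\sigma=0. \tag{24}$$

The integrals converge with all derivatives, since $\omega_N$ decays exponentially in $k_1,k_2$ and $|\partial_u^jf_k|\le C_j(1+k)^{2j}$ for $u\ge1$.

We begin with a large irrational $N$, and regard $I_N$ as a formal series in $w^N,w^{N-1},\dots$. The formal series

$$\mathsf P_p(w)=\sum_{r\ge0}\frac{(-1)^r\,\Gamma(p-r+\frac12)}{\sqrt\pi\,r!\,\Gamma(p-2r+1)}\,(2w)^{p-2r}$$

solves Legendre's equation, and equals $P_p$ for integer $p\ge0$. One has

$$(1+w)^{N-1}=\sum_{p=N-1,N-2,\dots}\frac{2^{N-1}(2p+1)\Gamma(N)^2}{\Gamma(N-p)\Gamma(N+p+1)}\,\mathsf P_p(w). \tag{25}$$

Indeed, each coefficient of this identity is rational in $N$, and for large integer $N$ it is a coefficient of the ordinary Legendre expansion. Combining Eq. (21), Eq. (22), and the derivative of Eq. (25), we find

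$$S^*I_N=\sum_p2(2p+1)\iint d\mu\,d\mu\;\omega_N\,f_{k_1}f_{k_2}\mathsf P_p'. \tag{26}$$

Fix an integer $j\ge0$ and define

$$\tilde I=\sum_{p=N-1-j}^{N-1}S[H_p\mathsf P_p'],\qquad H_p=\iint d\mu\,d\mu\;\frac{2(2p+1)\,\omega_N}{\alpha_p\alpha_{p+1}}\,f_{k_1}(u)f_{k_2}(v). \tag{27}$$

The weight in $H_p$ is even in $k_1$ and $k_2$, and analytic for $|{\rm Im}\,k_1|+|{\rm Im}\,k_2|<p$. For an even function $\hat\phi$ one has [18]

$$\int d\mu(k)\,\hat\phi\,f_k=\frac1{2\pi{\rm i}}\int_{{\rm Re}\,\nu=-1/2}d\nu\,(2\nu+1)\,\hat\phi\,Q_\nu,\qquad \nu={\rm i}k-\tfrac12. \tag{28}$$

The Legendre function of the second kind obeys $|(u\partial_u)^rQ_\nu(u)|\le C_r(1+|\nu|)^ru^{-1-{\rm Re}\,\nu}$ for $u\ge2$ and ${\rm Re}\,\nu\ge-\frac12$. Shifting contours therefore shows that $H_p$ and its derivatives are $O((uv)^{-p/2})$.

By Eqs. (20) and (26), $S^*(I_N-\tilde I)=O(w^{N-j-3})$. Suppose that $I_N-\tilde I$ has leading term $w^{N-r}\phi$ with $r\le j$. Then $\alpha_{N-r-1}(A,B)\phi=0$ by Eq. (19). If $N$ is large enough for the given $j$, then $\phi$ and its derivatives decay fast enough to take the Mehler-Fock transform of this equation. Since $\alpha_{N-r-1}>0$, we get $\phi=0$. Thus $I_N$ and $\tilde I$ have the same coefficient of $w^{N-j}$.

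Both coefficients are analytic in the half-plane ${\rm Re}\,N>j+1$. There every $p$ in Eq. (27) has positive real part, so $\alpha_p\alpha_{p+1}\ne0$ for real $k_1,k_2$, and the coefficients of $\mathsf P_p$ that enter have no poles. The equality therefore extends to this half-plane. At integer $N$ it says that the two sides of Eq. (24) agree in the coefficients of $w^2,\dots,w^N$.

For the coefficient of $w^1$ we let $N\downarrow j+1$. The lowest term in Eq. (27) then has $p\downarrow0$, and $\mathsf P_p'$ starts with $p[1+o(1)]w^{p-1}$. By Eq. (19) this term contributes

$$\lim_{p\downarrow0}\iint d\mu\,d\mu\;\frac{2p\,\omega_N}{\alpha_p}f_{k_1}f_{k_2}=\frac\pi2\int_0^\infty dk\,\tanh^2(\pi k)\,\omega_N\,f_k(u)f_k(v).$$

We have used that $p/[p^2+(k_1-k_2)^2]$ is $\pi$ times a Poisson kernel, while the rest of the integrand converges uniformly and decays exponentially. By Eq. (18), the limit is precisely the coefficient of $w$ in the $p=0$ part of Eq. (24).

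The difference $\phi=I_N-\int d\mathcal M\,\Psi$ is thus independent of $w$. A direct calculation gives $\mathcal DI_N=-NRI_N$, so $\mathcal D\phi$ is divisible by $R$. Being at most linear in $w$, it must vanish:

$$(uX+vY)\phi=(vX+uY)\phi=0.$$

Hence $\phi$ is a constant. Its value at $u=v=w=1$ is $1$, which proves Eq. (24).

The fifth step is now immediate. By Eqs. (17) and (24) and the uniqueness of the solution of Eq. (12),

$$G(u,v,w)=1+\int d\mathcal M\,\Psi(u,v,w)\qquad\text{for all }\sigma\ge0. \tag{29}$$

On the plane $v=1$, Eq. (13) reduces to

$$\Psi=(u-w)\big[\Lambda(u-w)f_{k_1}(u)h_p(w)-\Lambda_aUf_{k_1}'(u)h_p(w)-\Lambda_cf_{k_1}(u)P_p(w)\big]. \tag{30}$$

Setting $u=1+2s$ and $w=1$, where $h_p=\frac12$, we arrive at Eq. (8). This completes the proof.

We turn to the distributions, assuming $L>0$ from now on. The Legendre function has the Taylor series

$$f_{k_1}(1+2s)=\sum_{q\ge1}\frac{E_q\,(-s)^{q-1}}{(q-1)!},\qquad E_q=\frac{\cosh\pi k_1}\pi\,\frac{|\Gamma(q-\frac12+{\rm i}k_1)|^2}{\Gamma(q)},$$

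with $(q-1)E_q=[(q-1)(q-2)-a]E_{q-1}$. Equations (3) and (8) then give, for $q\ge2$,

$$\frac{(N)_q}{q}\langle T_n^q\rangle=2\int d\mathcal M\,\big\{\Lambda_cE_q+[(q-1)\Lambda-a\Lambda_a]E_{q-1}\big\}. \tag{31}$$

The quantity $E_q/(N)_q$ is the Mellin transform $\int_0^1x^{q-1}\kappa_N\,dx$ of

$$\kappa_N(x)=\frac{\cosh\pi k_1}{\pi N}\,x^{{\rm i}k_1-1/2}(1-x)^N\,{}_2F_1\big(\tfrac12+{\rm i}k_1,N+\tfrac12+{\rm i}k_1;N+1;1-x\big). \tag{32}$$

This follows from Euler's integral, which represents $\kappa_N$ as a multiplicative convolution of two beta densities with complex exponents. The same integral bounds $|\kappa_N|+|x\kappa_N'|$ by $Ce^{Ck_1}x^{-1/2}(1+|\ln x|)$, which the Gaussian factor in $\mathcal M$ makes integrable. We conclude that, for every $N$ and $0<x<1$,

$$\Pr(T_n>x)=2\int d\mathcal M\,\Big[\Lambda_c\kappa_N(x)-\frac1N\Big(\Lambda\,\partial_x+\frac{a\Lambda_a}x\Big)\kappa_{N+1}(x)\Big], \tag{33}$$

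because by Eq. (31) the two sides have the same integral against $x^{q-1}$ for all $q\ge2$. Equation (4) then gives the distribution of $T_{mn}$.

The thick-waveguide limit is $N\to\infty$ at fixed $\sigma>0$. The duplication formula and the log-convexity of $\Gamma$ show that $0\le\omega_N\le1$, and Stirling's formula gives $\omega_N\to1$. By dominated convergence, the limit of Eq. (31) is obtained by replacing $\mathcal M$ with the measure $\mathcal M_\infty$, in which $\omega_N=1$ and the sum over $p$ is unrestricted. The limiting moments of $NT_n$ are $O(q!)$, so they determine a distribution.

Hence $NT_n$ converges in distribution to a variable $\mathcal T_n$. Likewise $N^2T_{mn}$ converges to $\mathcal T_{mn}$, the product of $\mathcal T_n$ and an independent exponential variable of unit mean. The functions

$$\kappa(x)=\frac{\cosh\pi k_1}{\pi^{3/2}}\,\frac{e^{-x/2}K_{{\rm i}k_1}(x/2)}{\sqrt x},\qquad \eta(x)=\frac{2\cosh\pi k_1}\pi\,\frac{K_{2{\rm i}k_1}(2\sqrt x)}{\sqrt x}$$

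have Mellin transforms $E_q$ and $\Gamma(q)E_q$. Comparison of moments, followed by the average over the exponential variable, gives

$$\Pr(\mathcal T_n>x)=2\int d\mathcal M_\infty\big[\Lambda_c\kappa-\Lambda\kappa'-a\Lambda_a\kappa/x\big], \tag{34}$$

$$\Pr(\mathcal T_{mn}>x)=-2x\,\partial_x\int d\mathcal M_\infty\big[\Lambda_c\eta+\Lambda(x\eta')'+a\Lambda_a\eta'\big]. \tag{35}$$

These are the time-reversal symmetric counterparts of the main result of Ref. [4].

The large-$x$ limit may be taken under the integrals, since $|\partial^jK_{{\rm i}k}|\le|\partial^jK_0|$. At fixed $\sigma$ the probability densities have the tails

$$P(\mathcal T_n)\sim\frac\gamma\pi\,\mathcal T_n^{-1}e^{-\mathcal T_n},\qquad P(\mathcal T_{mn})\sim\frac\gamma{\sqrt\pi}\,\mathcal T_{mn}^{-3/4}e^{-2\sqrt{\mathcal T_{mn}}}, \tag{36}$$

$$\gamma=2\int d\mathcal M_\infty\,(\Lambda+\Lambda_c)\cosh\pi k_1.$$

The amplitude $\gamma$ is strictly positive, because $\Lambda\ge0$ and $\Lambda_c>0$ on the support of $\mathcal M_\infty$. The form of the tails found in Ref. [4], including the power-law prefactors, therefore persists in the presence of time-reversal symmetry.

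In the localized regime $\sigma\to\infty$, the bulk of the distribution is known to become lognormal [4]. At fixed $x$, Eq. (34) is dominated by $p=0$, $k\to0$, where $\epsilon\to\frac12$; all terms with $p\ge1$ have $\epsilon\ge\frac52$. The same is true of $\langle T\rangle=2\int d\mathcal M_\infty\Lambda_c$. The rare well-transmitting samples thus follow the law

$$\lim_{\sigma\to\infty}\frac{\Pr(\mathcal T_n>x)}{\langle T\rangle}=\frac{e^{-x/2}K_0(x/2)}{(\pi^3x)^{1/2}}. \tag{37}$$

Equation (29) contains further information for finite $N$. Expanding $F(s)$ and $G(1,1,1+2s)=\langle\prod_k(1+s\tau_k)\rangle$ to second order, we find

$$\langle T\rangle=4\int d\mathcal M\,\epsilon,\qquad \langle T^2\rangle=2\int d\mathcal M\,(\epsilon^2+2c\epsilon+\Lambda). \tag{38}$$

For $N=1$ one has $\omega_1=2k/\sinh\pi k$, and the single-mode result [1] is recovered. For $N\to\infty$ one recovers the moments of Ref. [11].

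The density $\rho(z)=\langle\sum_k\delta(z-z_k)\rangle$ follows from $\partial_wG(u,1,w)|_{w=u}=\langle\sum_k(z_k+u)^{-1}\rangle$. We insert Eq. (30) and continue in $u$ to the cut $u<-1$. This is allowed under the integral, since solutions of Legendre's equation grow at most exponentially in $k_1$, locally uniformly up to the cut. The jump of $f_k$ at $u=-z$ is $-2{\rm i}\cosh(\pi k)f_k(z)$, so for $z>1$

$$\rho(z)=\frac1\pi\int d\mathcal M\,(-1)^p\cosh(\pi k_1)\big[\Lambda_a(z^2-1)f_{k_1}'(z)h_p(z)+\Lambda_cf_{k_1}(z)P_p(z)\big]. \tag{39}$$

We now compare with the other two symmetry classes. For $\beta=2$ the finite-$N$ answer is implicit in Frahm's kernel [7], and the following short derivation uses Rejaei's substitution [5]. Put $\sigma=L/Nl$ and

$$\Big\langle\prod_k\frac{z_k+w}{z_k+u}\Big\rangle=1+(u-w)H.$$

Equation (9) gives $\partial_\sigma H=(A-\partial_wW\partial_w)H$. At $\sigma=0$ the right side equals $2N^2(1+w)^{N-1}(1+u)^{-N-1}$, as one sees by evaluating $\mathcal L\Phi$ at $z_k=1$. The function $H$ is a polynomial in $w$ with coefficients $O(1/u)$, so it can be expanded in the products $P_p(w)f_k(u)$. Equations (23) and (25) then yield

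$$\Pr(T_n>x)=\sum_{p=0}^{N-1}\int d\mu(k)\,\frac{2(2p+1)\,|\Gamma(N+\frac12+{\rm i}k)|^2}{\Gamma(N-p)\Gamma(N+p+1)}\,\frac{e^{-\sigma[k^2+(p+1/2)^2]}}{k^2+(p+\frac12)^2}\,\kappa_N(x). \tag{40}$$

Here and below $\kappa_N$ is taken with index $k$. The ratio of Gamma functions tends to $1$ as $N\to\infty$, which returns the result of Ref. [4].

For $\beta=4$ we let $N$ be even and count spin, so that there are $N/2$ doubly degenerate eigenvalues. Equation (2) applies to the distinct ones, with $N/2$ in place of $N$. Equations (3) and (4) are unchanged. In Eq. (9) we take the exponent $1$ at $\cosh(\vartheta_1\pm\vartheta_2)$ and the exponent $-2$ at $w$. The average $G$ is then a polynomial in $u,v$, and

$$\partial_\sigma G=-\Delta G,\qquad G|_{\sigma=0}=I_{-N},\qquad F(s)=G(1,1,1+2s),\qquad \sigma=\frac L{(N-1)l}.$$

In Eqs. (5), (6), and (17) we substitute ${\rm i}k_{1,2}=j_{1,2}+\frac12$ and $p={\rm i}k-\frac12$, and we define

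$$\int d\mathcal M_4\,\phi=\sum_{j_1,j_2}\int d\mu(k)\,\frac{2(2j_1+1)(2j_2+1)(k^2+\frac14)}{\alpha_p\alpha_{p+1}\,\omega_N}\,e^{\epsilon\sigma}\phi. \tag{41}$$

The sum is over integers $j_1,j_2\ge0$ with $j_1+j_2$ even and at most $N-2$. Now $\epsilon<0$ and $\alpha_p\alpha_{p+1}=|\alpha_p|^2>0$. The result is $G=1+\int d\mathcal M_4\Psi$. Since $\Psi(1,1,1+2s)=2s[\Lambda_c+(\Lambda/c)s\partial_s]f_k(1+2s)$, it implies

$$\Pr(T_n>x)=2\int d\mathcal M_4\,\big[(\Lambda/c)\,(x\kappa_N)'-\Lambda_c\kappa_N\big]. \tag{42}$$

Uniqueness follows as before, by taking the leading coefficient in $u$ and expanding it in the $P_j(v)$. It remains to check the initial condition. Let $\tilde I=\int d\mathcal M_4\Psi$ at $\sigma=0$. The expansion of $e^{r(u+v)}$ in Legendre polynomials and products of Bessel functions gives

$$(u+v)^{N-2}=\sum_{j_1,j_2}\frac{\pi\,\Gamma(N-1)\Gamma(N)(2j_1+1)(2j_2+1)}{2^N\prod_{\pm,\pm}\Gamma\big(\frac{N+1\pm{\rm i}k_1\pm{\rm i}k_2}2\big)}\,P_{j_1}(u)P_{j_2}(v).$$

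Together with Eqs. (20), (21), and the derivative of Eq. (23), this shows that $S^*\tilde I=S^*I_{-N}$. Also $S^*1=0$, by Eq. (21) with $N=0$.

To find $\tilde I$ at large $w$, we apply Eq. (28) and move the contour to ${\rm Re}\,p=\frac74$. Up to $O(w^{-7/4})$, $\tilde I$ is twice the sum of the residues at $p=0$ and $p=1$ of

$$\frac{(2j_1+1)(2j_2+1)(2p+1)}{\alpha_p\alpha_{p+1}\,\omega_N}\,S\big[P_{j_1}(u)P_{j_2}(v)Q_p'(w)\big].$$

Write $\Sigma_j=P_{j+1}(u)P_{j-1}(v)+P_{j-1}(u)P_{j+1}(v)$. Up to $O(w^{-2})$, the residues are the following.

(i) For $j_1=j_2=0$ one has $S[Q_p']=c^2(RQ_p'+2r_3Q_p)$ and $\alpha_p\alpha_{p+1}=c^3(c-2)$. The residue at $p=0$, where $\omega_N=1$, is $-\frac12$. The residue at $p=1$ is $O(w^{-2})$.

(ii) For $j_1=j_2=j\ge1$ there is a pole at $p=0$, where $\alpha_p\alpha_{p+1}\simeq4a(2j+1)^2p^2$. By Eq. (13) and the Legendre recurrences, $S[P_jP_jQ_p']/p$ tends to

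$$w^{-1}(4XY+2vX+2uY-4auv)P_j(u)P_j(v)=-2a\Sigma_j/w.$$

The residue is $-\Sigma_j/(2\omega_Nw)$.

(iii) For $(j_1,j_2)=(j\pm1,j\mp1)$ there is a pole at $p=1$, where $\alpha_{p+1}\simeq-4(2j+3)(2j-1)(p-1)$. By Eq. (19) and $Q_1'\simeq-\frac23w^{-3}$, the two residues add up to $+\Sigma_j/(2\omega_Nw)$.

The factor $\omega_N$ has the same value in (ii) and (iii), so these contributions cancel. Hence $\phi=I_{-N}-1-\tilde I$ is $O(w^{-7/4})$, also after applying powers of $w\partial_w$. It is a polynomial in $u,v$, is smooth for $w\ge1$, and satisfies $S^*\phi=0$.

Expand the leading coefficient of $\phi$ in $u$ in the $P_j(v)$. By the explicit form of $S^*$, each component is annihilated by a monic quadratic polynomial in $C$. But $C-2$ is the radial Laplacian of four-dimensional hyperbolic space, which has no square-integrable eigenfunctions, and $w^{-7/4}$ is square integrable for the weight $W$. Therefore $\phi=0$, and Eq. (42) is proved.

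In Eq. (41) the factor $1/\omega_N$ is uniformly bounded and tends to $1$ as $N\to\infty$. The thick-waveguide limit is thus obtained as before, with $\kappa$ in place of $\kappa_N$. The mean conductance then agrees with Eq. (5.8) of Ref. [12]. The tail is $P(\mathcal T_n)\propto e^{-\mathcal T_n}$, without the factor $\mathcal T_n^{-1}$ of the other two classes.

In conclusion, we have obtained the exact distributions of the plane-wave transmittances in the DMPK ensemble for all three Wigner-Dyson classes, at any length and any number of modes (an even number for $\beta=4$). This removes both the restriction to broken time-reversal symmetry and the restriction to thick waveguides in Ref. [4]. Equations (33)–(35) apply to the symmetry class of the microwave experiments, to the extent that absorption can be neglected. The full distribution of the conductance for $\beta=1$ is not determined by the generating function (10), and remains outside the present calculation.

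---

[1] M. E. Gertsenshtein and V. B. Vasil'ev, Theory Probab. Appl. **4**, 391 (1959).

[2] Th. M. Nieuwenhuizen and M. C. W. van Rossum, Phys. Rev. Lett. **74**, 2674 (1995).

[3] E. Kogan and M. Kaveh, Phys. Rev. B **52**, R3813 (1995).

[4] S. A. van Langen, P. W. Brouwer, and C. W. J. Beenakker, Phys. Rev. E **53**, R1344 (1996); cond-mat/9509042.

[5] B. Rejaei, Phys. Rev. B **53**, R13235 (1996).

[6] C. W. J. Beenakker and B. Rejaei, Phys. Rev. Lett. **71**, 3689 (1993); Phys. Rev. B **49**, 7499 (1994).

[7] K. Frahm, Phys. Rev. Lett. **74**, 4706 (1995).

[8] D. Wang and T. Wolfs, arXiv:2610.27532.

[9] M. Stoytchev and A. Z. Genack, Phys. Rev. Lett. **79**, 309 (1997); Z. Shi, J. Wang, and A. Z. Genack, arXiv:1303.1133.

[10] M. Caselle, Phys. Rev. Lett. **74**, 2776 (1995).

[11] M. R. Zirnbauer, Phys. Rev. Lett. **69**, 1584 (1992); A. D. Mirlin, A. Müller-Groeling, and M. R. Zirnbauer, Ann. Phys. (N.Y.) **236**, 325 (1994).

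[12] P. W. Brouwer and K. Frahm, Phys. Rev. B **53**, 1490 (1996); cond-mat/9508056.

[13] O. N. Dorokhov, JETP Lett. **36**, 318 (1982); P. A. Mello, P. Pereyra, and N. Kumar, Ann. Phys. (N.Y.) **181**, 290 (1988).

[14] A. Hüffmann, J. Phys. A **23**, 5733 (1990).

[15] A. N. Sergeev and A. P. Veselov, Commun. Math. Phys. **245**, 249 (2004).

[16] O. A. Chalykh and A. P. Veselov, Commun. Math. Phys. **126**, 597 (1990).

[17] O. Chalykh, P. Etingof, and A. Oblomkov, Commun. Math. Phys. **239**, 115 (2003); M. Feigin and M. Vrabec, arXiv:1901.02082; I. McWhinnie, L. Rooke, and M. Vrabec, arXiv:2406.00815.

[18] *NIST Handbook of Mathematical Functions*, edited by F. W. J. Olver *et al.* (Cambridge University Press, 2010), Chaps. 10, 14, and 15.
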